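# Recovering Temporal Trends from Self-Selected Indirect Surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect surveys ask people how many members of a *hidden population* they know. With randomly sampled respondents, the mean answer follows the size of that population over time. Online respondents, however, choose to take part, and knowing a case may be their reason. We ask whether the trend can be recovered when participation depends on the answer, with no reference sample and no question about network size.

We assume a fixed but unknown degree distribution with finite mean, independent membership among a respondent's contacts, and a continuous, nonconstant trend. If participation is a fixed, unknown, positive function of the answer, the frequencies of the answers $0,\dots,9$ determine the trend up to scale if and only if the degrees are not binomial, Poisson, or negative binomial. If participation also has an exponential tilt that varies arbitrarily over time, these frequencies still determine the range-normalized trend, outside explicit finite-dimensional families of degree distributions. A direct survey determines nothing in that setting. For fixed participation and bounded, non-binomial degrees, three complete histograms at distinct prevalences suffice, and two do not. For Lipschitz trends, under a nonvanishing condition, we give an estimator whose error is at most a constant times the relative error of the input frequencies.

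## 1 Introduction

A direct survey asks respondents about themselves. An indirect survey asks about the people they know, which protects privacy and covers many individuals with each answer. The resulting counts, called aggregated relational data, have long been used to estimate the size of hard-to-reach groups (Laga, Bao, and Niu 2021).

Srivastava et al. (2024) showed that a continuously running indirect survey can track a hidden population without asking for network sizes. If the mean degree of the latent graph is constant, the expected answer is proportional to the hidden population rate. Their analysis draws respondents at random, whereas the online surveys that motivate it are voluntary. Someone with three sick friends may be more willing to answer than someone with none, and the difference may change with public attention. The mean answer is then no longer proportional to the rate, and more responses do not repair it.

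Our goals are (i) to *determine when the trend can be recovered from self-selected answers alone*, and (ii) to *construct an estimator that recovers it*. We use the histogram of answers rather than its mean. As the rate changes, the population histogram obeys a differential equation that does not involve the degree distribution. We show that, apart from a short list of degree distributions, this equation exposes the selection weights.

### 1.1 Related Work

**NSUM.** Work on the Network Scale-up Method (NSUM) corrects for transmission error and barrier effects through additional samples or parametric models (Maltiel et al. 2015; Feehan and Salganik 2016). The error bounds of Díaz-Aranda et al. (2024) assume uniformly sampled respondents who report their degrees. Srivastava et al. (2024) allow reporting biases that multiply the expected answer by a constant. These results do not cover participation that depends on the answer in an unknown way.

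**Nonignorable selection.** Selection bias can dominate very large online surveys (Bradley et al. 2021). Dempsey (2020) shows that it distorts epidemic growth rates, and proposes corrections based on probability samples. The cancellation of outcome-dependent weights in odds ratios goes back to Cornfield (1951). Tang, Little, and Raghunathan (2003) and D'Haultfœuille (2010) obtain identification from a variable that affects the outcome but not participation. The former use a parametric outcome model, and both use the variable's distribution in the full population.

Time plays the role of that variable in our first model, but response rates are unavailable, and both the degree distribution and the effect of time are unknown. In our second model time also affects participation, through an exponential tilt of the kind used by Kim and Yu (2011).

**Count distributions.** Weighted and binomially thinned counts were studied by Rao and Rubin (1964) and Rao (1965). Ratios of successive frequencies appear in Robbins (1956) and in population size estimation (Rocchetti, Bunge, and Böhning 2011). The binomial, Poisson, and negative binomial distributions form the Panjer class (Sundt and Jewell 1981). Hess, Liewald, and Schmidt (2002) extend this class, and Rafler (2017) discusses its link with thinning. We know of no earlier result identifying a trend when the thinned distribution, the thinning rates, and the weights are all unknown.

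### 1.2 Contributions

All results use the model of Section 2.1.

- Under time-invariant selection, we prove that the trend is identified up to scale exactly when the degree distribution is outside the Panjer class (Theorem 1).
- Under selection with a time-varying exponential tilt, we prove that the range-normalized trend is identified outside explicit families with at most nine parameters. An additive offset is never identified (Theorem 2).
- Under time-invariant selection, we show that three waves are necessary and sufficient for bounded, non-binomial degrees. No fixed number suffices for all unbounded, non-Panjer degrees (Theorem 3).
- For Lipschitz trends satisfying a nonvanishing condition, we give a stable estimator built from linear least squares and numerical integration (Theorem 4).

## 2 Methodology

### 2.1 Latent Graph Formulation with Self-Selection

Let $f_t\in(0,1)$ be the hidden population rate at time $t\in[0,1]$. We take $t\mapsto f_t$ to be continuous and nonconstant. Let $D$ be the in-degree of a random node of the latent graph, and let $X_t$ be the number of its neighbors in the hidden population.

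**Assumption 1.** The distribution of $D$ does not depend on $t$ and has mean $0<\mu_D<\infty$. Given $D$, the count $X_t$ is $\mathrm{Binomial}(D,f_t)$.

This is the independent case of the model of Srivastava et al., with the whole degree distribution held fixed rather than only its mean. Let $M\le\infty$ be the supremum of the possible degrees. Then

$$
p_k(f):=P(X=k)=\frac{(-f)^k\psi^{(k)}(f)}{k!},\qquad \psi(f)=\mathbb E(1-f)^D .
$$

**Assumption 2.** The answers collected at time $t$ have distribution
$$
q_t(k)\propto s_k\,z_t^k\,p_k(f_t),
$$
where $s_k>0$ and $z_t>0$ are unknown and the normalizing sum is finite. Selection is *stable* if $z_t\equiv1$, and *drifting* if $z_t$ is unrestricted.

The weights $s_k$ have no prescribed form, and $z_t$ need not be continuous. The overall response rate may vary freely, since it cancels from $q_t$.

Two models *agree* if, at every time, they give the same relative frequencies to the answers $0,\dots,9$. We mark the second model with tildes. Put $K=\min(8,M)$. For $k\le K$, these frequencies determine

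$$
O_k(t):=\frac{(k+1)q_t(k+1)}{q_t(k)}=\frac{s_{k+1}}{s_k}\,z_t f_t\,\rho_k(f_t),
\qquad \rho_k=-\frac{\psi^{(k+1)}}{\psi^{(k)}}. \tag{1}
$$

The function $\rho_k$ is positive and analytic on $(0,1)$ for $k<M$, and $\rho_M=0$ when $M$ is finite. Primes denote derivatives in $f$, and $\Delta$ is the forward difference in $k$. Write
$$
d_k=\Delta\rho_k,\qquad w_k=\Delta^2\rho_k,\qquad h_k=\rho_{k+1}/\rho_k .
$$

**Definition 1.** $D$ is *Panjer* if it is binomial (possibly constant), Poisson, or negative binomial. A function $F$ is a *Panjer function* if $F/F'$ is affine, so that $F$ is a constant multiple of an exponential or of a power of an affine function.

**Lemma 1.** *We have*
$$
\rho_k'=-\rho_kd_k\quad(k<M),\qquad h_k'=-h_kw_k\quad(k\le M-2). \tag{2}
$$
*For $k\le M-2$, $w_k\equiv0$ if and only if $\psi^{(k)}$ is a Panjer function. Further, $\psi$ is a Panjer function if and only if $D$ is Panjer.*

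Thus ***the ratios $\rho_k$ obey the same equations for every degree distribution.***

### 2.2 Rigidity of the Response Ratios

Selection multiplies the ratios by unknown factors. The next two lemmas describe when the distorted ratios can still obey (2) after a change of the variable $f$.

**Definition 2.** $D$ is *special* if $M\le8$, or if one of the following holds on an interval:

1. $\psi^{(7)}$ is a Panjer function;
2. $\psi''/\psi$ is constant;
3. $\psi$ is an affine function times a Panjer function.

Special distributions lie in finitely many families with at most nine parameters each, and include the Panjer class. If $D$ is not special, Lemma 1 shows that none of $w_0,\dots,w_7$ vanishes identically.

**Lemma 2.** *Let $M\ge9$, and suppose that none of $w_0,\dots,w_7$ vanishes identically. Suppose that constants $\sigma_k$ and analytic functions $A,B,C$, with $(A,C)\not\equiv(0,0)$, satisfy*
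$$
(\sigma_k-B)\rho_k=A+Ck,\qquad 0\le k\le8, \tag{3}
$$
*on an interval. Then either $C\equiv0$ and condition 2 of Definition 2 holds, or $B'\equiv C\not\equiv0$ and condition 3 holds.*

For stable selection we use $R_k=f\rho_k$ and $S_k=k-R_k$. Their behavior as $f\to0$ removes every exception but the Panjer class.

**Lemma 3.** *Suppose that $D$ is not Panjer. If constants $\sigma_k$ and analytic functions $A,B$ satisfy*
$$
\sigma_kR_k=A+BS_k,\qquad 0\le k\le K, \tag{4}
$$
*on an interval, then $A\equiv B\equiv0$.*

### 2.3 Identifying the Trend

**Theorem 1.** *Consider two agreeing models with stable selection.*

*(a) If $D$ is not Panjer, then $\tilde f_t=\alpha f_t$ for a constant $\alpha>0$, and $\tilde\mu_D\tilde f_t=\mu_Df_t$.*

*(b) If $D$ is Panjer, then $1/\tilde f_t=\alpha/f_t+\beta$ for constants $\alpha>0$ and $\beta$. Every stable model with Panjer degrees has a stable alternative with $\beta\ne0$ and the same complete histograms.*

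Outside the Panjer class, ***self-selected answers determine the same mean-response curve that random sampling would give.*** Inside it, the ordering of the rates, and hence the timing of peaks, is still identified.

**Theorem 2.** *Consider models with drifting selection.*

*(a) If two models agree and $D$ is not special, then $\tilde f_t=\alpha f_t+\beta$ for constants $\alpha>0$ and $\beta$.*

*(b) Every model has an alternative with the same complete histograms and $\tilde f_t=\alpha f_t+\beta$, where $\beta\ne0$.*

*(c) If $D$ is Panjer, every curve $\tilde f_t$ is compatible with the complete histograms.*

Part (a) identifies $(f_t-\min f)/(\max f-\min f)$. This is the normalization that Srivastava et al. apply before measuring error.

**Comparison Against Direct Reporting.** A direct survey is the case $D\equiv1$, which is Panjer. Under stable selection it identifies the odds $f_t/(1-f_t)$ up to scale, which is a good substitute for the trend when $f_t$ is small. Under drifting selection, ***a direct survey says nothing about the trend, while an indirect survey with non-special degrees determines its shape.***

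### 2.4 The Number of Waves

Suppose now that we have complete histograms at finitely many times, called waves, with distinct rates.

**Theorem 3.** *Assume stable selection.*

*(a) If $D$ is bounded and not binomial, any three waves determine the ratios of their rates.*

*(b) If $D$ is bounded, two waves never determine their ratio. Every value sufficiently near the true ratio is compatible with them.*

*(c) For every $W\ge2$, there are an unbounded, non-Panjer $D$ and $W$ waves that do not determine the ratios of their rates.*

### 2.5 Leveraging Smoothness

By (1) and (2), the observed ratios satisfy
$$
\mathrm dZ_k=U_k(b)\,\mathrm d\xi, \tag{5}
$$
with the following definitions.

| | Stable, $0\le k<K$ | Drifting, $0\le k\le6$ |
|---|---|---|
| $Z_k$ | $\ln O_k$ | $\ln(O_{k+1}/O_k)$ |
| $U_k(b)$ | $1-\Delta(bO)_k$ | $-\Delta^2(bO)_k/O_0$ |
| $\xi$ | $\ln f$ | $-\ln\psi(f)$ |
| true $b_j$ | $s_j/s_{j+1}$ | $(s_j/s_{j+1})(s_1/s_0)$ |

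The unknowns are the $b_j$ with $j\le K$ and $j<M$. In the drifting case $b_0=1$ is fixed. Eliminating $\mathrm d\xi$ from (5) leaves equations that are ***linear in the unknown selection ratios.***

**Algorithm 1.** The input consists of estimates $\hat O_k(t_i)$ on the grid $t_i=i/N$, $0\le i\le N$. Every integral is computed as a trapezoid sum from time $0$.

1. Find $\hat b$ minimizing
$$
\sum_i\sum_{k\ge1}\Big(\int_0^{t_i}U_k(b)\,\mathrm dZ_0-U_0(b)\,\mathrm dZ_k\Big)^2 .
$$
2. Set $\hat\xi=\int\langle U(\hat b),\mathrm dZ\rangle/\|U(\hat b)\|^2$.
3. For stable selection, return $e^{\hat\xi}$. For drifting selection, set $\hat\chi=\int(1-\hat b_1\hat O_1/\hat O_0)\,\mathrm d\hat\xi$ and return the range normalization of $\int e^{-\hat\chi}\,\mathrm d\hat\xi$.

**Theorem 4.** *Let $f_t$ be Lipschitz. Assume either stable selection with non-Panjer $D$, or drifting selection with non-special $D$. Suppose that, at the true $b$, the vector $U(b)$ is nonzero at every time. Then there are $\Gamma,\delta_0>0$, depending on the model, with the following property.*

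*If $\delta\le\delta_0$, $\delta^{-1/2}\le N\le\delta^{-1}$, and $|\hat O_k-O_k|\le\delta O_k$ on the grid, then Algorithm 1 has error at most $\Gamma\delta$ at every grid point. Its target is $f_t/f_0$ in the stable case, and the range normalization of $f_t$ over the grid in the drifting case.*

The coordinate $U_0$ vanishes at only finitely many of the rates visited. The condition on $U$ excludes only a common zero of all its coordinates.

The input may be a moving average of the daily histograms. Suppose that there are $T$ days per unit time, with $n\le T$ independent answers each. Suppose also that the survey covers a neighborhood of $[0,1]$ on which $q_t(0),\dots,q_t(9)$ are twice continuously differentiable. By Taylor's theorem and Hoeffding's inequality, a centered window of $\ell$ days gives, with probability tending to one,
$$
\delta=O\Big((\ell/T)^2+1/T+\sqrt{\ln(nT)/(n\ell)}\Big).
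$$
Optimizing $\ell$ gives error $O\big((\ln(nT)/(nT))^{2/5}\big)$. So ***the corrected curve keeps the usual uniform rate of a moving average.***

## 3 Results and Analysis

We illustrate the theorems analytically. We report no simulations or experiments on survey data.

**Distortion of the mean.** Let $D$ be $10$ or $30$ with equal probability. Let people who know a case be three times as likely to respond as those who do not. The mean answer is then $60f/(3-2\psi(f))$. When $f$ rises twentyfold, from $0.25\%$ to $5\%$, the mean answer rises only about tenfold.

Here $\psi$ is a polynomial, which rules out condition 2 of Definition 2. Also, $\psi^{(7)}$ has more than one distinct complex root, and $\psi$ has more than two, which rules out conditions 1 and 3. Theorems 1(a) and 2(a) both apply.

**Power-law degrees.** The simulations of Srivastava et al. are based on a truncated power law. The distribution $\pi_j\propto j^{-2}$, $1\le j\le M$, is not special for any finite $M\ge9$. Condition 1 would make $(j+1)\pi_{j+1}/\pi_j$ proportional to $M-j$ for $7\le j<M$. Condition 3 would force the generating function to be a multiple of $x(1+cx)^{M-1}$, making $j\pi_{j+1}/\pi_j$ proportional to $M-j$. Both sequences are in fact increasing.

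**Three waves by hand.** For non-binomial degrees with $M=2$, the proof of Theorem 3 gives a formula. Plot $q_t(0)q_t(2)/q_t(1)^2$ against $a_t=q_t(2)/q_t(1)$, and fit a parabola through the three points. If its vertex is at $-a_*$, then
$$
f_t\propto \frac{a_t}{a_t+a_*},
$$
whatever the stable selection weights are.

## 4 Discussion

**Survey Design.** Surveys should release the frequencies of small answers as well as their mean. A question that gives everyone the same number of contacts minimizes degree variance, but it makes $D$ Panjer. Heterogeneous degrees can therefore help against self-selection. Similarly, assuming negative binomial counts, as in the model of Zheng, Salganik, and Gelman (2006), discards the information that we use.

**Targeted Surveys.** Participation may also contain a bounded, positive, time-invariant factor depending on the respondent's degree. Such a factor only replaces the degree distribution by a reweighted one, to which the theorems then apply.

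**Limitations.** We do not cover general dependence among neighbors, changing degree distributions, or drift other than an exponential tilt. We give no numerical bound on $\Gamma$. It should be expected to be large near the exceptional distributions, or when some of the answers used are rare. Theorem 1 classifies the exceptions exactly, whereas Theorem 2(a) gives only a sufficient condition. We do not know whether fewer than ten answer values always suffice.

## 5 Conclusions

With a fixed degree distribution and independent contacts, the time series of an indirect survey can correct its own selection bias. Under stable selection, the trend is identified up to scale precisely outside the Panjer class. Under a drifting exponential tilt, its shape is identified for all non-special degree distributions, although a direct survey carries no information about it. In both cases the correction reduces to linear equations in the selection ratios.

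# Supplementary Material

## A Proofs

When we divide by an analytic function that is not identically zero, we first pass to a subinterval on which it has no zeros.

### Proof of Lemma 1

Differentiation gives $\rho_k'=\rho_k^2-\rho_k\rho_{k+1}$, and (2) follows. Also $(1/\rho_k)'=h_k-1$. Hence $1/\rho_k$ is affine exactly when $h_k$ is constant, that is, when $w_k\equiv0$.

Since $\rho_0\to\mu_D$ as $f\to0$, an affine $1/\rho_0$ equals $(1+cf)/\mu_D$ with $c\ge-1$. Then $\psi=(1+cf)^{-\mu_D/c}$, or $\psi=e^{-\mu_Df}$ if $c=0$. The cases $c>0$ and $c=0$ are negative binomial and Poisson. For $c<0$, $\psi(1-x)$ is a power series with nonnegative coefficients only if $-\mu_D/c$ is an integer, which is the binomial case. The converse is immediate. ∎

For later use, a Panjer distribution has
$$
p_k(f)=\psi(f)\,\omega_kx^k,\qquad x=\frac f{1+cf},\qquad \omega_k=\frac1{k!}\prod_{j<k}(\mu_D+jc). \tag{6}
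$$

### Proof of Lemma 2

Assume that $w_0,\dots,w_7$ have no zeros, and put $r_k=w_{k+1}/w_k$. By (2),
$$
-w_k'=\Delta^2(\rho d)_k=\rho_{k+2}\Delta w_k+(2d_{k+1}+d_k)w_k,\qquad k\le6 .
$$
Divide by $w_k$ and take a difference:
$$
-\frac{r_k'}{r_k}=\rho_{k+3}(r_{k+1}-1)-\rho_{k+2}(r_k-1)+2w_{k+1}+w_k,\qquad k\le5. \tag{7}
$$
Differentiating (3) and using (2) gives
$$
(A+Ck)d_k+B'\rho_k+A'+C'k=0,\qquad k\le8. \tag{8}
$$

**Case $C\equiv0$.** The first difference of (8) gives $w_k=(r-1)d_k$ for $k\le7$, where $r=1-B'/A$. Thus $r\ne1$, $d_{k+1}=rd_k$, and $r_k=r$. Equation (7) becomes $-r'/r=(r+1)^2w_k$. Since $w_0\ne w_1$, we must have $r=-1$. Then $d_0+d_1=0$, so $\rho_0\rho_1=\psi''/\psi$ is constant by (2).

**Case $C\not\equiv0$.** Put
$$
y=A/C,\qquad a=-1-B'/C,\qquad m=k+2+y .
$$
The second difference of (8) is
$$
m\,w_{k+1}=(m+a-1)w_k,\qquad k\le6. \tag{9}
$$
If $m\equiv0$ for some $k\le6$, then (3) at index $k+2$ makes $B$ constant. Then $a=-1$, and (9) gives $w_k=0$, a contradiction. We may therefore assume that $m\ne0$, and hence $m+a-1\ne0$, for all $k\le6$.

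Define $v_k=mw_{k+1}\neq0$ and $E_k=md_{k+2}-\rho_{k+2}$. For $k\le5$ they satisfy
$$
m\,\Delta v_k=av_k,\qquad \Delta E_k=v_{k+1}. \tag{10}
$$
Substitute $r_k=(m+a-1)/m$ into (7), and multiply by $m(m+1)(m+a-1)$. For $k\le5$ this gives
$$
H_k:=(a-1)(m+a-1)E_k+(m+1)(3m+2a-2)v_k=(m+1)\big((a-1)y'-a'm\big). \tag{11}
$$
The right side is a polynomial of degree at most two in $k$, so $\Delta^3H_k=0$ for $k=0,1,2$.

With $x=m+a$, we claim that (10) implies
$$
\Delta^3H_k=\frac{a(a+2)\,v_k}{m(m+1)(m+2)}\Big[(4a+2)x(x+1)-4a(a-1)x+(a-1)^2(a-2)\Big]. \tag{12}
$$
First let $a\ne-1$. Since $\Delta(xv)_k=(a+1)v_{k+1}$, the quantity $E_k-xv_k/(a+1)$ does not depend on $k$. Up to a term affine in $k$, therefore,
$$
(a+1)H_k=\big[(4a+2)x(x+1)-4a(a+2)x+(a^2-1)(a+2)\big]v_k .
$$
The sequences $v$, $xv$, and $x(x+1)v$ satisfy $m\Delta G=\nu G$ with $\nu=a$, $a+1$, and $a+2$, respectively. Any such sequence has
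$$
\Delta^3G=\frac{\nu(\nu-1)(\nu-2)}{m(m+1)(m+2)}\,G .
$$
This proves (12) for $a\ne-1$. For fixed $m,v_k,E_k$, with later terms generated by (10), both sides of (12) are polynomials in $a$. So (12) also holds at $a=-1$.

The bracket in (12) has degree at most two in $x$. It is never the zero polynomial, because its constant term is nonzero when $a=-1/2$. It cannot vanish at three values of $x$, so $a\in\{0,-2\}$ at every point. By continuity, $a$ is constant.

If $a=0$, then $v_k=v$ and $E_k-mv$ do not depend on $k$. The left side of (11) is then quadratic in $m$ with leading coefficient $2v\ne0$, while the right side is affine. This is impossible. Hence $a=-2$, which means $B'=C$.

It remains to find $\psi$. Put $n=k+y$. The nonvanishing of $m$ and $m-3$ gives $n\ne1$ for $k\le9$. By (9), $(n-1)n(n+1)w_k$ does not depend on $k\le7$. Call it $2c$. Summing twice,
$$
\rho_k=\lambda n+e+\frac c{n-1},\qquad k\le9,
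$$
where $\lambda,e,c$ are functions of $f$. Equation (11) reduces to $3e(m-3)+12c=-3y'(m+1)$, so $e=c=-y'$.

Consequently $\rho_k=n\eta_k/(n-1)$, where $\eta_k=\lambda(n-1)+c$. For $k=0,1$, equation (2) gives
$$
\frac{\eta_k'}{\eta_k}=-d_k+\frac{y'}{n(n-1)}=-\lambda .
$$
Since $\lambda=\eta_1-\eta_0$, we get $\lambda'=-\lambda^2$ and $(1/\eta_1)''=0$. Differentiating $y'=\lambda y-\eta_1$ gives $y''=0$. Finally, the logarithmic derivative of $\psi/(y-1)$ is
$$
-\rho_0+\frac c{y-1}=-\eta_1 .
$$
So $\psi$ is the affine function $y-1$ times a Panjer function. ∎

### Proof of Lemma 3

As $D$ is not Panjer, $M\ge2$ and $w_0\not\equiv0$. Let a dot denote $f\,\mathrm d/\mathrm df$, and put $u_k=\Delta S_k=1-fd_k$. Then $\dot R_k=R_ku_k$ and $\Delta u_k=-fw_k$.

As $f\to0$, both $R_0$ and $p_1$ are asymptotic to $\mu_Df$. By dominated convergence,
$$
2p_2/f=\mathbb E\big[D\,P(\mathrm{Binomial}(D-1,f)=1\mid D)\big]\to0 .
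$$
Hence $R_1=2p_2/p_1\to0$ and $u_0\to1$.

The equations $k=0,1$ of (4) give
$$
B=(\sigma_1R_1-\sigma_0R_0)/u_0,\qquad A=(\sigma_0+B)R_0 .
$$
These formulas extend $A$, $B$, and (4) meromorphically to $(0,1)$, and show that
$$
A,B\to0\quad\text{as }f\to0. \tag{13}
$$
Differentiating (4) yields
$$
(A+Bk)u_k=\dot A+\dot BS_k,\qquad k\le K,\ k<M. \tag{14}
$$
If $B\equiv0$, then $Au_0=Au_1$, so $A\equiv0$. We now suppose that $B\not\equiv0$ and derive a contradiction.

**Case 1: some $R_j$ with $j\le K$ is constant.** Take the least such $j$, which is at least $1$, and write $S_j=a$. By (4), $A+aB$ is constant, so $A=-aB$ by (13). Since $u_{j-1}=a-S_{j-1}\not\equiv0$, equation (14) at $k=j-1$ gives $\dot B=\nu B$, where $\nu=a+1-j$. Thus $B=B_1f^\nu$ with $B_1\ne0$.

Equation (4) at $k=0$ reads $\sigma_0R_0=-B(a+R_0)$. Here $\sigma_0\ne0$, because $R_0$ is not constant. Also $a\ne0$, since otherwise $B$ would be a nonzero constant, contrary to (13). Letting $f\to0$ now forces $\nu=1$. Then $\rho_0(\sigma_0+B_1f)=-aB_1$, so $D$ is Panjer, a contradiction.

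**Case 2: no such $R_j$ is constant.** Then $M\ge9$ and $u_k\not\equiv0$ for $k\le8$. The first difference of (14) is
$$
\big(A+B(k+1)\big)\Delta u_k=(\dot B-B)u_k,\qquad k\le7. \tag{15}
$$
If $\dot B\equiv B$, then (15) at $k=0$ gives $A=-B$, and (4) at $k=1$ gives $B=-\sigma_1$. This contradicts (13). So $\dot B\not\equiv B$, and (15) shows that $w_k\not\equiv0$ for $k\le7$.

Rewrite (4) as $(\sigma_k+B)\rho_k=A/f+(B/f)k$. Lemma 2 gives $-B'=B/f$. Hence $B$ is a nonzero multiple of $1/f$, which again contradicts (13). ∎

### From Local to Global Identification

**Lemma 4.** *Suppose that two models agree and $D$ is not Panjer.*

*(a) On some time interval where $f_t$ is nonconstant, $\tilde f_t=g(f_t)$ for an analytic $g$ with $g'\ne0$.*

*(b) If this $g$ is affine, and $\tilde h_k(\tilde f_t)=h_k(f_t)$ for $k=0,1$ and all $t$, then $\tilde f_t=g(f_t)$ for all $t$.*

*Proof.* (a) By (1), $\tilde h_0(\tilde f_t)=\kappa h_0(f_t)$ for a constant $\kappa>0$. The function $h_0$ is nonconstant, and hence so is $\tilde h_0$. On the compact ranges of the two curves, $\kappa h_0$ and $\tilde h_0$ have finitely many critical values. Choose $\varphi\ne f_0$ in the range of $f_t$ so that $\kappa h_0(\varphi)$ is none of them. Apply the inverse function theorem near the first time at which $f_t=\varphi$.

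(b) By analytic continuation, $\tilde h_k\circ g=h_k$ for $k=0,1$ wherever both sides are defined. We claim that $f\mapsto(h_0,h_1)$ is locally injective. Indeed,
$$
h_0'=-h_0\rho_0\,(h_0h_1-2h_0+1),
$$
so the pair determines the sign of $h_0'$. Any point $\varphi$ has a neighborhood in which $h_0'$ vanishes at most at $\varphi$. Two distinct points of that neighborhood with equal $h_0$ lie on opposite sides of $\varphi$, and $h_0'$ has opposite signs at them. This proves the claim.

The set of times with $g^{-1}(\tilde f_t)=f_t$ is therefore open. It is also closed and nonempty, so it is all of $[0,1]$. ∎

### Proof of Theorem 1

Agreeing models have the same value of $\min(M,9)$. By (1), there are constants $\sigma_k>-1$ with
$$
\tilde R_k(\tilde f_t)=(1+\sigma_k)R_k(f_t),\qquad k\le K .
$$

(a) Take $g$ from Lemma 4(a), and put $\tau=fg'/g$. Logarithmic differentiation gives $\tau\,\tilde u_k(g)=u_k$ for $k<K$. By the definition of $u_k$, also $\tilde u_k(g)=u_k-\Delta(\sigma R)_k$. Hence
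$$
\Delta(\sigma R)_k=(1-1/\tau)\,\Delta S_k .
$$
Summing over $k$ gives (4) with $B=1-1/\tau$. Lemma 3 yields $\tau=1$ and $\sigma_kR_k=0$. So $g(f)=\alpha f$, and Lemma 4(b) applies. The identity $\tilde R_0(\alpha f)=R_0(f)$ extends to all small $f$, and letting $f\to0$ gives $\alpha\tilde\mu_D=\mu_D$.

(b) If $M=1$, then $\tilde M=1$. Otherwise $h_0$ is constant, and hence so is $\tilde h_0$. Either way, $\tilde D$ is Panjer. Since $1/R_0=(1/f+c)/\mu_D$, proportionality of $\tilde R_0(\tilde f_t)$ and $R_0(f_t)$ gives the stated relation.

For the alternative model we use (6). If $c\ne0$, keep the degree distribution, and take $\tilde x_t=\theta x_t$ and $\tilde s_k=s_k\theta^{-k}$, with $\theta>1$ near $1$. The histograms are unchanged, and $\beta=c(1/\theta-1)\ne0$.

If $c=0$, take geometric degrees with a small mean $\tilde c$, and set $1/\tilde f_t=1/f_t-\tilde c$ and $\tilde s_k=s_k(\mu_D/\tilde c)^k/k!$. The histograms are again unchanged. ∎

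### Proof of Theorem 2

(a) Both models have maximum degree at least $9$. By (1),
$$
\tilde\rho_k(\tilde f_t)=\zeta_t\sigma_k\rho_k(f_t),\qquad k\le8,
$$
where $\zeta_t>0$, the constants $\sigma_k$ are positive, and $\sigma_0=1$. Take $g$ from Lemma 4(a). On its interval, $\zeta=\tilde\rho_0(g)/\rho_0$ is an analytic function of $f$.

For $k\le6$, the function $\tilde h_k(g)$ is a constant multiple of $h_k$, so (2) gives $g'\tilde w_k(g)=w_k$. Also $\tilde w_k(g)=\zeta\Delta^2(\sigma\rho)_k$. With $B=1/(\zeta g')$, it follows that $(\sigma_k-B)\rho_k$ is affine in $k$ for $k\le8$.

Since $D$ is not special, Lemma 2 forces this affine function to vanish. Thus $\sigma_k=B=1$ for all $k\le8$. In particular, $g'>0$ and $g'\tilde\rho_k(g)=\rho_k$. Integrating the cases $k=0,1$ gives
$$
\tilde\psi(g)=\kappa_0\psi,\qquad \tilde\psi'(g)=\kappa_1\psi'
$$
for positive constants $\kappa_0,\kappa_1$. Differentiating the first identity shows that $g'=\kappa_0/\kappa_1$. Lemma 4(b) completes the argument.

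(b) Choose $0<\varphi<\min_tf_t$. Set
$$
P(\tilde D=j)\propto(1-\varphi)^jP(D=j),\qquad \tilde f_t=\frac{f_t-\varphi}{1-\varphi}.
$$
Then $\tilde\psi(\tilde f)=\psi(f)/\psi(\varphi)$, and so $\tilde p_k(\tilde f_t)=(1-\varphi/f_t)^kp_k(f_t)/\psi(\varphi)$. Keeping $s_k$ and taking $\tilde z_t=z_t/(1-\varphi/f_t)$ reproduces every histogram.

(c) By (6), $q_t(k)\propto s_k\omega_k(z_tx_t)^k$. Any change in $x_t$ can be absorbed by $z_t$. ∎

### Proof of Theorem 3

(a) The support of the histograms determines $M$, and $M\ge2$. Define $F_j=(-1)^jj!\,\psi^{(M-j)}/\psi^{(M)}$. Then $F_0=1$, $F_j'=-jF_{j-1}$, and $F_1=L-f$ for some $L\ge1$.

Since $p_{M-j}/p_M=\binom MjF_j/f^j$, any alternative with the same histograms satisfies
$$
\tilde F_j(\tilde f_t)/\tilde f_t^{\,j}=\kappa_jF_j(f_t)/f_t^{\,j} \tag{16}
$$
at all three waves, with constants $\kappa_j>0$. Put $x=f/(L-f)$. The case $j=1$ gives $\tilde x_t=\theta x_t$ for a constant $\theta>0$. If $\theta=1$, then $\tilde f_t/\tilde L=f_t/L$, as required.

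Suppose that $\theta\ne1$. We show by induction that $F_j=F_1^j$ and $\tilde F_j=\tilde F_1^j$ for $1\le j\le M$. Let $j\ge2$, and assume this for $j-1$. Then $F_j-F_1^j$ is constant. Since $1+x=L/F_1$, we have $F_j/F_1^j=1+e(1+x)^j$ for a constant $e$. The same holds in the second model. By (16),
$$
1+\tilde e(1+\theta x)^j=\kappa\big(1+e(1+x)^j\big)
$$
at three distinct positive values of $x$, where $\kappa>0$. By Rolle's theorem,
$$
\tilde e\,\theta\Big(\frac{1+\theta x}{1+x}\Big)^{j-1}=\kappa e
$$
at two distinct positive values. The fraction is strictly monotone, so $\tilde e=e=0$.

At $j=M$ we obtain $\psi=(1-f/L)^M$. Then $D$ is binomial, a contradiction.

(b) Let $r=f_1/f_2<1$ and $\ell_k=p_k(f_1)/p_k(f_2)$. Define the thinning matrix by
$$
(T_rP)_k=\sum_{i=k}^M\binom ikr^k(1-r)^{i-k}P_i .
$$
Since $p(f_1)=T_rp(f_2)$, we have $\ell_M=r^M$ and $\ell_k>r^k$ for $k<M$. For $\tilde r$ near $r$, the triangular system
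$$
(T_{\tilde r}P)_k=(\tilde r/r)^M\ell_kP_k,\qquad 0\le k\le M,
$$
can therefore be solved downward from $P_M$. Normalized to sum to one, the solution is continuous in $\tilde r$ and equals $p(f_2)$ at $\tilde r=r$. So it is positive for $\tilde r$ near $r$.

Fix $\tilde f_2\in(f_2,1)$. The vector $T_{\tilde f_2}^{-1}P$ sums to one and is close to the strictly positive vector $p(f_2/\tilde f_2)$. It is thus a degree distribution. With this distribution, $\tilde f_1=\tilde r\tilde f_2$, and $\tilde s_k=s_kp_k(f_2)/P_k$, both histograms are reproduced.

(c) Fix $0<\varepsilon<(\ln2)/W$. Let $D$ be Poisson with a random mean $\Lambda$ whose density is proportional to
$$
e^{-\lambda}\big(2+\cos(2\pi\varepsilon^{-1}\ln\lambda)\big).
$$
Then $D$ is unbounded and $\psi$ is the Laplace transform of $\Lambda$. As $\Lambda$ is neither constant nor gamma distributed, $D$ is not Panjer.

Take $f_j=e^{j\varepsilon}-1$ for $1\le j\le W$. Rescaling $\lambda$ by $1+f_j$ leaves the cosine unchanged, so
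$$
p_k(f_j)=\frac{\gamma_k}{1+f_j}\Big(\frac{f_j}{1+f_j}\Big)^k,
$$
where $\gamma_k>0$ does not depend on $j$. These waves have the same histograms as a model with geometric degrees of mean $1$ and weights $s_k\gamma_k$. The construction in the proof of Theorem 1(b) changes the ratios of their rates. ∎

### Proof of Theorem 4

All implied constants depend only on the model. Call a grid sequence *accurate* if it equals $\Phi(f_{t_i})+O(\delta)$ uniformly in $i$, where $\Phi$ is analytic near the range of $f_t$. We call $\Phi$ its exact counterpart. The computed $Z_k$ and the coefficients of $U_k(\cdot)$ are accurate. In the drifting case, this uses the cancellation of $z_t$ from ratios of the $O_k$.

**Trapezoid sums preserve accuracy.** Take accurate sequences $\Phi_i+e_i$ and $\Psi_i+e_i^*$. In this paragraph, a bar denotes the average of consecutive terms and $\Delta$ their difference. Any partial trapezoid sum equals
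$$
\sum\bar\Phi\,\Delta\Psi+\sum\bar e\,\Delta\Psi+\sum\bar\Phi\,\Delta e^*+\sum\bar e\,\Delta e^* .
$$
Each step changes $f$ by $O(1/N)$, so the first term is $\int\Phi\,\mathrm d\Psi+O(N^{-2})$. The second is $O(\delta)$, because $\sum|\Delta\Psi|=O(1)$. The third is $O(\delta)$ after summation by parts. The fourth is $O(N\delta^2)$. By the bounds on $N$, the total error is $O(\delta)$.

**Step 1 estimates $b$.** The residuals are affine in $b$ with accurate coefficients. After division by $N$, the normal equations differ by $O(\delta)$ from those with exact coefficients. By (5), the true $b$ solves the exact equations. As $N\to\infty$, their matrix converges to a Gram matrix, which we show is nonsingular.

Write a null vector as $(\sigma_kb_k)$, setting $\sigma_k=0$ at indices that are not unknowns. Let $V$ be the linear part of $U$ evaluated at this vector. Then
$$
\int_{f_0}^{f_t}(V_kZ_0'-V_0Z_k')\,\mathrm df=0\qquad\text{for all }t\text{ and }k .
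$$
Since $Z_0'\not\equiv0$, the vector $V$ is an analytic multiple of $Z'$ on an interval.

In the stable case, this says that $\Delta(\sigma R)_k=B\,\Delta S_k$ for $k<K$, so Lemma 3 gives $\sigma=0$. In the drifting case, it says that $\Delta^2(\sigma\rho)_k=Bw_k$ for $k\le6$. Lemma 2 then makes all $\sigma_k$ equal, and $\sigma_0=0$. The Gram matrix is therefore nonsingular, and $\hat b-b=O(\delta)$ for small $\delta$.

**Steps 2 and 3 estimate the trend.** The norm of $U(b)$ is bounded away from zero. By (5), $\hat\xi$ is accurate, with exact counterpart $\xi(f)-\xi(f_0)$. In the stable case this proves the theorem.

In the drifting case, $\mathrm d\xi=\rho_0\,\mathrm df$, and (2) gives
$$
\mathrm d\ln\rho_0=(1-\rho_1/\rho_0)\,\mathrm d\xi=(1-b_1O_1/O_0)\,\mathrm d\xi .
$$
So $\hat\chi$ has exact counterpart $\ln\big(\rho_0(f)/\rho_0(f_0)\big)$, and the last integral equals $\rho_0(f_0)(f_{t_i}-f_0)+O(\delta)$. Its range over the grid is bounded away from zero for small $\delta$, so range normalization preserves the error bound. ∎
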